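\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CCT}{\mathsf{CCT}}
\newcommand{\CMIT}{\mathsf{CMIT}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\Jm}{J_{\min}}
\newcommand{\Dm}{D_{\min}}
\newcommand{\DM}{D_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}

\title{Gaussian Graphical Model Selection under Local Separation:\\
A Short Proof of Structural Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
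Anandkumar, Tan and Willsky showed that thresholding empirical conditional
covariances recovers the graph of a walk-summable Gaussian model with small
local separators from $n=\Omega(\Jm^{-2}\log p)$ samples. Here $p$ counts the
variables and $\Jm$ is the strength of the weakest edge. We give a short,
self-contained proof that uses no matrix perturbation. Its ingredients are a
geometric series, the inverse of a $2\times2$ matrix and the chi-square tail
bound. The proof is non-asymptotic, gives explicit constants, and allows an
arbitrary diagonal in the potential matrix. We also show that the dependence of
the constants on this diagonal, which the original statement suppresses, cannot
be removed.
\end{abstract}

\section{Introduction}

The graph of a Gaussian graphical model records which entries of the inverse
covariance matrix are non-zero. Model selection is the task of finding this
graph from samples, which may be far fewer than the variables. A natural method
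is to discard a pair of nodes whenever conditioning on a few other variables
makes the pair almost uncorrelated.

The main theorem of \citet{ATW} says that this method succeeds even if the graph
has no small separators. It is enough that a small set meets all the \emph{short}
paths between two non-neighbors, provided that the model is walk-summable and
that its edges are not cancelled by indirect effects. This \emph{local
separation} property holds in many sparse graphs of unbounded degree.

The original proof treats a conditional covariance as a nonlinear function of the
covariance matrix and perturbs the argument twice: from the model to a truncated
model on a ball of the graph, and from the model to the sample. Each time, an
error has to be carried through a matrix inverse. In this paper we condition
first, and both perturbation arguments disappear. In the model, conditioning
deletes the separator from the graph, so that no short walks remain. In the
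sample, conditioning is an orthogonal projection, so that the test statistic is
exactly a difference of two scaled chi-square variables.

\subsection{Summary of Results}

Let $\Sigma$ be the covariance matrix of a Gaussian vector indexed by
$V=\{1,\dots,p\}$, and let $\hS$ be the empirical covariance matrix of $n$
independent samples. For $S\subset V$ and $i,j\notin S$, put
\begin{equation}\label{eq:def}
\Sigma(i,j|S):=\Sigma(i,j)-\Sigma(i,S)\,\Sigma(S,S)^{-1}\,\Sigma(S,j),
\end{equation}
and define $\hS(i,j|S)$ from $\hS$ in the same way. The procedure of \citet{ATW}
has two parameters, a threshold $\xi$ and an integer $\eta$.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Conditional covariance test ($\CCT$).} Return the graph on $V$ that joins
$i\neq j$ exactly when $|\hS(i,j|S)|>\xi$ for every
$S\subset V\setminus\{i,j\}$ with $|S|\le\eta$.
\end{minipage}}
\end{center}

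We give an explicit interval of thresholds on which $\CCT$ errs with probability
at most $2/p$ (Theorem~\ref{thm:main}). The consistency theorem of \citet{ATW},
in both its general and its attractive case, is an immediate consequence. The
same lemmas also prove their companion theorem on the conditional mutual
information test, with $\Jm^{-2}\log p$ samples in place of $\Jm^{-4}\log p$
(Corollary~\ref{cor:cmit}).

The original theorem is written in $O(\cdot)$ and $\Omega(\cdot)$ notation. Our
values for the hidden constants depend on the range of the diagonal of the
potential matrix. They can be taken independent of $p$ when this range is fixed,
as the original proof tacitly assumes. Without such a dependence the statement is
false (Proposition~\ref{prop:scale}).

\subsection{Related Work}

The closest work is \citet{ATW}, published as \citet{ATHW}. We know of no other
proof of their theorem. We keep their division into non-neighbors, neighbors and
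sampling error, and we replace the first and third parts. For neighbors we use
their Schur complement, with a sharper estimate of one entry. Local separation
has since been carried over to directed and mixed graphs by \citet{SS} and
\citet{CDS}. Different algorithms have been analyzed for walk-summable models
\citep{YEK,KKMM}, for attractive models \citep{KKMM,WRU} and for graphs with
small exact separators \citep{ST}.

The tools we use are known. The expansion of covariances over walks was developed
by \citet{MJW}. Its conditional form is recorded in \citet[Appendix~A.3]{ATW},
but is not applied there to non-neighbors. Bounding distant entries of an inverse
by means of polynomials in a sparse matrix is the method of \citet{DMS}. That
conditioning a Gaussian sample only costs degrees of freedom goes back to
\citet{Fisher}. In model selection this fact has been used for partial
correlations by \citet{KB} and for conditional variances by \citet{MVL}. Writing
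a covariance as a difference of two variances is the usual way to control the
entries of $\hS$ \citep{BL,RWRY}; we apply it to regression residuals. Our
contribution is to arrange these facts into a proof that needs no perturbation
analysis.

\paragraph{Paper Outline}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the
guarantees and compares the two proofs. Section~\ref{sec:nec} explains why the
constants must depend on the diagonal, and Section~\ref{sec:concl} concludes. The
complete proof of the main theorem occupies Appendices~\ref{app:pop},
\ref{app:conc} and~\ref{app:proof}.

\section{Preliminaries and System Model}\label{sec:prelim}

\subsection{Gaussian Graphical Models}

For a matrix $N$, let $N(A,B)$ be the submatrix with rows $A$ and columns $B$,
let $N_A:=N(A,A)$, and let $\|N\|$ be the spectral norm. The symbols $N_A^{k}$ and
$N_A^{-1}$ denote powers and the inverse of $N_A$. Logarithms are natural.

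Let $X=(X_i)_{i\in V}$ be Gaussian, with any mean and with positive definite
covariance $\Sigma$. Its \emph{potential matrix} is $J:=\Sigma^{-1}$, and its
graph $G$ joins $i\ne j$ when $J(i,j)\neq0$. We assume that $G$ has an edge, and
set
\[
\Jm:=\min_{(i,j)\in G}|J(i,j)|,\qquad
\Dm:=\min_iJ(i,i),\qquad \DM:=\max_iJ(i,i).
\]
Positive definiteness gives $\Jm\le\DM$. With $D$ the diagonal part of $J$, write
\[
J=D^{1/2}(I-R)D^{1/2}.
\]
The matrix $R$ is supported on the edges of $G$. Let $\overline R$ be its
entrywise absolute value, so that $\|R\|\le\|\overline R\|$. The model is
\emph{$\alpha$-walk-summable} if $\|\overline R\|\le\alpha<1$. It is
\emph{attractive} if all entries of $R$ are non-negative.

We use two textbook facts. The first is block inversion: if $N$ is positive
definite and its index set is the disjoint union of $A$ and $B$, then
\begin{equation}\label{eq:block}
(N^{-1})_A=\bigl(N_A-N(A,B)\,N_B^{-1}\,N(B,A)\bigr)^{-1}.
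\end{equation}
Taking $N=\Sigma$ and $B=S$ shows that conditioning on $S$ deletes $S$ from $J$:
\begin{equation}\label{eq:delete}
\Sigma(i,j|S)=J_{V\setminus S}^{-1}(i,j).
\end{equation}
The second is that, given $X_S$, the other coordinates are Gaussian with
covariance $\Sigma(\cdot,\cdot|S)$ and with a mean that is affine in $X_S$.

The matrix $\hS$ is centered at the sample mean and has divisor $n$. The other
usual conventions are covered in a footnote to the proof of Lemma~\ref{lem:sample}.

\subsection{Graph Families with Local Separators}

\begin{definition}[Local Separation; \citealp{ATW}]
Let $i$ and $j$ be distinct non-neighbors, and delete every edge of $G$ that has
an endpoint at distance more than $\gamma$ from $i$. A smallest set
$S\subset V\setminus\{i,j\}$ that separates $i$ from $j$ in the remaining graph
is a \emph{$\gamma$-local separator}. The graph has the
\emph{$(\eta,\gamma)$-local separation property} if all such separators have at
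most $\eta$ nodes.
\end{definition}

A walk of length at most $\gamma$ from $i$ uses no deleted edge. Hence a
$\gamma$-local separator meets every walk of length at most $\gamma$ from $i$ to
$j$. This is all that we use.

For example, a graph of maximum degree $\Delta$ has the property with
$\eta=\Delta$ for every $\gamma$, and a graph of girth greater than $2\gamma+1$
has it with $\eta=1$. See \citet{ATW} for random and small-world graphs. When $G$
is random, a property holds for \emph{almost every} (a.e.) graph if its
probability tends to one as $p\to\infty$.

\section{Guarantees for Conditional Covariance Thresholding}\label{sec:main}

Two quantities govern the analysis:
\begin{equation}\label{eq:Meps}
M:=\frac{1}{(1-\alpha)\Dm},\qquad
\eps:=4\sqrt{\frac{(\eta+3)\log p}{n}}.
\end{equation}
The first will bound every conditional variance, and the second will bound the
relative sampling error.

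\subsection{Assumptions}

The following are the assumptions of \citet{ATW}, with their numbering and with
names given to the hidden constants. They concern a sequence of models with
$n,p\to\infty$, and are required for a.e.\ graph.

\begin{itemize}
\item[(A1)] \textbf{Sample size.} $n\ge L\,\Jm^{-2}\log p$.

\item[(A2)] \textbf{Walk-summability.} $\|\overline R\|\le\alpha$ for a fixed
$\alpha<1$.

\item[(A3)] \textbf{Local separation.} $G$ has the $(\eta,\gamma)$-local
separation property, where $\eta=O(1)$ and $\Jm\Dm^{-1}\alpha^{-\gamma}\to\infty$.

\item[(A4)] \textbf{Edge potentials.} Either the model is attractive, or there is
a fixed $\delta>0$ such that every edge $(i,j)$ satisfies
\[
|J(i,j)|>(1+\delta)\,M\,K(i,j),\qquad\text{where }
K(i,j):=\|J(V\setminus\{i,j\},\{i,j\})\|^2 .
\]

\item[(A5)] \textbf{Threshold.} $C\sqrt{(\log p)/n}\le\xi\le c\,\Jm$ and
$\xi=\omega(\alpha^\gamma/\Dm)$.
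\end{itemize}

The constants cannot be arbitrary; the original proof takes $L$ sufficiently
large and $\xi=o(\Jm)$. We show that one may take
\begin{equation}\label{eq:const}
c=\frac1{4\DM^2},\qquad C=8M\sqrt{\eta+3},\qquad L=(C/c)^2 .
\end{equation}
A smaller $c$, or a larger $C$ or $L$, only strengthens the assumptions. So all
three can be chosen independently of $p$ if the diagonal of $J$ stays in a fixed
compact subset of $(0,\infty)$. The role of (A1) and of the limit in (A3) is then
to ensure that (A5) can be met, for instance by $\xi=c\Jm$.

\subsubsection*{Example: Normalized Models}
If $J$ has unit diagonal, one may use the threshold $\xi=\Jm/4$ with
$n\ge1024\,(\eta+3)(1-\alpha)^{-2}\Jm^{-2}\log p$ samples. We have not optimized
the numerical constants.

\subsection{Consistency of Conditional Covariance Thresholding}

\begin{theorem}[Structural Consistency of $\CCT$]\label{thm:main}
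\leavevmode
\begin{itemize}
\item[(a)] Consider a single model that satisfies \textup{(A2)} and
\textup{(A4)}, on a graph $G$ with the $(\eta,\gamma)$-local separation property.
If
\begin{equation}\label{eq:window}
2M\max\{\alpha^{\gamma+1},\eps\}\;\le\;\xi\;\le\;\frac{\Jm}{4\DM^2},
\end{equation}
then $\Pbb[\CCT\ne G]\le 2/p$.
\item[(b)] Under \textup{(A1)--(A5)} with the constants \eqref{eq:const},
$\Pbb[\CCT\neq G]\to0$. Here the probability is over both the graph and the
samples.
\end{itemize}
\end{theorem}

Part (b) is the theorem of \citet[Section~3.2]{ATW}.

\medskip
\noindent\textbf{Remarks:}
\begin{enumerate}
\item \textbf{What the proof uses.} Of (A2) it uses only $\|R\|\le\alpha$, and of
the inequality in (A4) only $|J(i,j)|\ge MK(i,j)$. Since part (a) is
non-asymptotic, it also applies when $\eta$ grows, when $\alpha$ approaches one,
and when the diagonal of $J$ varies with $p$.

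\item \textbf{Comparison with the original proof for non-neighbors.}
\citet[Appendices~A.3, B.1 and~B.2]{ATW} construct a second Gaussian model on a
ball around $i$ and compare its covariances with the true ones. They apply the
Markov property to that model, transfer the error through
$\Sigma(S,S)^{-1}$ by the Woodbury identity, and then treat a general diagonal
separately. Lemma~\ref{lem:non} replaces all these steps by the observation that
the first $\gamma+1$ terms of a series vanish.

\item \textbf{Comparison with the original proof for samples.}
\citet[Appendix~C.1]{ATW} quote a concentration lemma of \citet{RWRY} for the
entries of $\hS$ and propagate it through \eqref{eq:def}. Carried out in full,
this requires control of $\hS(S,S)^{-1}$ and of the products in which it occurs.
Lemma~\ref{lem:sample} replaces both steps by the exact identity
\eqref{eq:polar}, in which $\Sigma(S,S)^{-1}$ and its estimate need not be bounded.
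\end{enumerate}

\paragraph{Proof Outline}
Given a local separator, the conditional covariance of two non-neighbors is at
most $M\alpha^{\gamma+1}$ in absolute value (Lemma~\ref{lem:non}). Given any set,
that of two neighbors is at least $\Jm/(2\DM^2)$ (Lemma~\ref{lem:edge}). With
probability at least $1-2/p$, sampling moves none of the tested values by more
than $M\eps$ (Lemma~\ref{lem:sample}). Condition \eqref{eq:window} places $\xi$ in
the remaining gap.

\subsubsection{The Conditional Mutual Information Test}

The test $\CMIT$ of \citet{ATW} replaces the condition $|\hS(i,j|S)|>\xi$ by
$\hI>\xi^2$, where
\[
\hI:=-\tfrac12\log(1-\hrho^{\,2}),\qquad
\hrho:=\frac{\hS(i,j|S)}{\sqrt{\hS(i,i|S)\,\hS(j,j|S)}} .
\]

\begin{corollary}[Structural Consistency of $\CMIT$]\label{cor:cmit}
For a model as in Theorem~\ref{thm:main}(a), $\Pbb[\CMIT\ne G]\le2/p$ whenever
\[
4M\DM\max\{\alpha^{\gamma+1},\eps\}\;\le\;\xi\;\le\;\frac{\Jm}{8M\DM^2}.
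\]
\end{corollary}

The proof is in Appendix~\ref{app:cmit}. For a diagonal in a fixed range,
$\CMIT$ is therefore consistent under (A1)--(A5) with suitable constants, whereas
\citet{ATW} ask for $n=\Omega(\Jm^{-4}\log p)$. The quadratic rate agrees with
what is known for Gaussian conditional independence tests in other models
\citep{KB,WGTAB}.

\section{Necessity of the Dependence on the Diagonal}\label{sec:nec}

Multiplying $J$ by $t$ multiplies $\Jm$ by $t$ and divides every covariance by
$t$, while (A2)--(A4) are unchanged. The constants in (A1) and (A5) must
compensate for this change of units, as those in \eqref{eq:const} do.

\begin{proposition}[Failure of Scale-Free Constants]\label{prop:scale}
Fix $\eta$ and any positive numbers $c,C,L$. There is a sequence of attractive
models, sample sizes and thresholds that satisfies \textup{(A1)--(A5)} with these
constants and with $\alpha=1/2$, and for which $\Pbb[\CCT\ne G]\to1$. One can
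arrange either $\Dm=\DM\to\infty$ or $\Dm=\DM\to0$.
\end{proposition}

The proof is in Appendix~\ref{app:scale}, and plays no part in
Theorem~\ref{thm:main}. In the original argument, an upper bound on the diagonal
enters through the estimate $|\Sigma(i,j|S)|=\Omega(\Jm)$ for neighbors. A lower
bound enters through the bounded variances in the concentration step.

\section{Conclusion}\label{sec:concl}

Conditioning a Gaussian model has an exact description, and so does conditioning
a Gaussian sample. Using these descriptions before making any estimate gives a
short proof that $\CCT$ is structurally consistent, together with a finite-sample
error bound and an explicit range of thresholds.

\appendix

\section{Conditional Covariances in Walk-Summable Models}\label{app:pop}

For every $U\subset V$ we have $\|R_U\|\le\|R\|\le\alpha$, and hence
\begin{equation}\label{eq:series}
J_U^{-1}=\sum_{k\ge0}D_U^{-1/2}\,R_U^{k}\,D_U^{-1/2}.
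\end{equation}
The $k$th term has norm at most $\alpha^k/\Dm$. Thus $\|J_U^{-1}\|\le M$, and by
\eqref{eq:delete} every conditional variance is at most $M$.

\subsection{Conditional Covariance between Non-Neighbors}

\begin{lemma}[Non-Neighbors]\label{lem:non}
Assume \textup{(A2)}. If $S$ is a $\gamma$-local separator of $i$ and $j$, then
$|\Sigma(i,j|S)|\le M\alpha^{\gamma+1}$.
\end{lemma}

\begin{proof}
Let $U=V\setminus S$. The entry $R_U^k(i,j)$ is a sum over the walks of length $k$
from $i$ to $j$ that avoid $S$, so it vanishes for $k\le\gamma$. By
\eqref{eq:delete} and \eqref{eq:series},
$|\Sigma(i,j|S)|\le\sum_{k>\gamma}\alpha^k/\Dm=M\alpha^{\gamma+1}$.
\end{proof}

\subsection{Conditional Covariance between Neighbors}

\begin{lemma}[Neighbors]\label{lem:edge}
Assume \textup{(A2)} and \textup{(A4)}. For every edge $(i,j)$ and every
$S\subset V\setminus\{i,j\}$, we have $|\Sigma(i,j|S)|\ge|J(i,j)|/(2\DM^2)$.
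\end{lemma}

\begin{proof}
Put $A=\{i,j\}$, $B=V\setminus(A\cup S)$ and $W=J(A,B)J_B^{-1}J(B,A)$, with $W=0$
if $B$ is empty. By \eqref{eq:delete} and \eqref{eq:block}, $\Sigma(i,j|S)$ is the
off-diagonal entry of the inverse of the positive definite $2\times2$ matrix
$J_A-W$. That is,
\[
\Sigma(i,j|S)=\frac{W(i,j)-J(i,j)}{\det(J_A-W)} .
\]
As $W$ is positive semidefinite, the diagonal entries of $J_A-W$ are at most
$\DM$, so the denominator is at most $\DM^2$. It remains to show that the
numerator has absolute value at least $a:=|J(i,j)|/2$.

In an attractive model, $J_B^{-1}$ is entrywise non-negative by
\eqref{eq:series}, and $J(A,B)$ is entrywise non-positive. Hence $W(i,j)\ge0$,
while $-J(i,j)=2a$. Otherwise, (A4) gives $\|W\|\le MK(i,j)\le2a$. The eigenvalues
of $W$ then lie in $[0,2a]$, so $|W(i,j)|\le\|W-aI\|\le a$.
\end{proof}

\section{Sample-Based Analysis}

\subsection{Concentration of Empirical Conditional Covariances}\label{app:conc}

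We need only the Chernoff bound for a variable $Z\sim\chi^2_m$ with $m\le n$:
\begin{equation}\label{eq:chi}
\Pbb\bigl[\,|Z-m|>ns\,\bigr]\le2e^{-ns^2/8},\qquad 0<s\le1 .
\end{equation}
Indeed, for $|\lambda|\le1/4$ we have
$\log\Ebb e^{\lambda(Z-m)}=m\sum_{k\ge2}(2\lambda)^k/(2k)\le2n\lambda^2$, and
Markov's inequality with $\lambda=\pm s/4$ gives \eqref{eq:chi}.

\begin{lemma}[Sampling Error]\label{lem:sample}
Let $\eps\le1$. With probability at least $1-2/p$,
\[
|\hS(i,j|S)-\Sigma(i,j|S)|\le\eps\,\frac{\Sigma(i,i|S)+\Sigma(j,j|S)}2
\]
for all $i,j\in V$, equal or not, and all $S\subset V\setminus\{i,j\}$ with
$|S|\le\eta$.
\end{lemma}

\begin{proof}
Note first that $\eta+1\le4(\eta+3)\log p=n\eps^2/4\le n\eps/4$.

Let $x_k\in\mathbb R^n$ list the observations of $X_k$. Fix $i,j,S$, and let $\Pi$
be the orthogonal projection whose kernel is spanned by the all-ones vector and
$(x_k)_{k\in S}$. Almost surely these vectors are linearly independent, so $\Pi$ has rank
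$m=n-|S|-1$. The empirical version of \eqref{eq:def} is the least-squares formula
for the inner product of two residuals:
\[
n\,\hS(i,j|S)=\langle\Pi x_i,\Pi x_j\rangle
=\tfrac14\|\Pi(x_i+x_j)\|^2-\tfrac14\|\Pi(x_i-x_j)\|^2 .
\]
Given $(x_k)_{k\in S}$, the vector $x_i\pm x_j$ is Gaussian. Its mean lies in the
kernel of $\Pi$, and its covariance is $v_\pm I$, where
$v_\pm=\Sigma(i,i|S)+\Sigma(j,j|S)\pm2\Sigma(i,j|S)$. Therefore
$\|\Pi(x_i\pm x_j)\|^2=v_\pm Z_\pm$ with $Z_\pm\sim\chi^2_m$, and
\begin{equation}\label{eq:polar}
\hS(i,j|S)-\Sigma(i,j|S)
=\frac{v_+}4\Bigl(\frac{Z_+}n-1\Bigr)-\frac{v_-}4\Bigl(\frac{Z_-}n-1\Bigr).
\end{equation}
When $i=j$, the second term is absent.

It now suffices that each of these chi-square variables satisfy $|Z-n|\le n\eps$.
Since $n-m\le n\eps/4$, this holds if $|Z-m|\le3n\eps/4$.\footnote{With divisor
$n-1$, the same event gives $|Z-(n-1)|\le3n\eps/4+\eta\le(n-1)\eps$, so the lemma
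is unchanged. If the samples are centered at a known mean, omit the all-ones
vector and take $m=n-|S|$.} By \eqref{eq:chi}, that fails with probability at most
$2p^{-9(\eta+3)/8}\le2p^{-(\eta+3)}$. There are $p^2$ choices of $x_i+x_j$ with
$i\le j$ or $x_i-x_j$ with $i<j$, and for each there are at most
$\sum_{k\le\eta}\binom{p-1}{k}\le p^\eta$ sets $S$. A union bound finishes the
proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

(a) By \eqref{eq:window}, $2M\eps\le1/(4\DM)\le M$, so Lemma~\ref{lem:sample}
applies. On its event, every statistic of $\CCT$ is within $M\eps\le\xi/2$ of its
true value. If $i,j$ are non-neighbors, take for $S$ a $\gamma$-local separator,
which has at most $\eta$ nodes. Lemma~\ref{lem:non} gives
\[
|\hS(i,j|S)|\le M\alpha^{\gamma+1}+\xi/2\le\xi ,
\]
so the pair is not joined. If $i,j$ are neighbors, then for every tested $S$,
Lemma~\ref{lem:edge} gives
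\[
|\hS(i,j|S)|\ge\frac{\Jm}{2\DM^2}-\xi/2\ge 2\xi-\xi/2>\xi ,
\]
so the pair is joined.

(b) With the constants \eqref{eq:const}, assumption (A5) says that
$2M\eps\le\xi\le\Jm/(4\DM^2)$. Since $\alpha$ is fixed, it also gives
$M\alpha^{\gamma+1}=o(\xi)$. Hence the hypotheses of (a) hold for a.e.\ graph.
Conditioning on the model yields $\Pbb[\CCT\ne G]\le2/p+o(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:cmit}}\label{app:cmit}

Since $M\DM\ge1$ and $\Jm\le\DM$, the hypothesis gives $4\eps\le\xi\le1/8$. By
\eqref{eq:delete} and \eqref{eq:block} with $A=\{i\}$, we have
$\Sigma(i,i|S)\ge1/J(i,i)$. On the event of Lemma~\ref{lem:sample}, every tested
$\hS(i,i|S)$ therefore lies in $[1/(2\DM),2M]$. For non-neighbors and a local
separator, Lemma~\ref{lem:non} gives
$|\hrho|\le2\DM M(\alpha^{\gamma+1}+\eps)\le\xi$. As $\xi\le1/8$, it follows that
$\hI\le\hrho^{\,2}\le\xi^2$. For neighbors and any tested set,
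Lemma~\ref{lem:edge} gives $|\hrho|\ge(4M\xi-M\eps)/(2M)>3\xi/2$, so that
$\hI\ge\hrho^{\,2}/2>\xi^2$. \qed

\section{Proof of Proposition~\ref{prop:scale}}\label{app:scale}

Let $G$ have the single edge $(1,2)$. Take mean zero, $J(k,k)=t$ for all $k$, and
$J(1,2)=-t/2$, where $t$ is a fixed power of $p$. The model is attractive, with
$\alpha=1/2$ and $\Jm=t/2$. The empty set separates all non-neighbors, so we may
take $\gamma=p$. Assumptions (A1)--(A5) then hold for
\[
\xi=ct/2,\qquad
n=\bigl\lceil\max\{L,(C/c)^2\}\,\max\{4t^{-2},1\}\,\log p\bigr\rceil .
\]

\emph{Large diagonal.} Let $t=p$. The edge is found only if $|\hS(1,2)|>\xi$.
Since $\Ebb|\hS(1,2)|\le\frac12(\Sigma(1,1)+\Sigma(2,2))=4/(3t)$, Markov's
inequality bounds the probability of this by $8/(3ct^2)\to0$.

\emph{Small diagonal.} Let $t=p^{-\eta-1}$, and consider the isolated nodes $3$
and $4$. Fix a tested set $S$, and let $\Pi$ and $m$ be as in the proof of
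Lemma~\ref{lem:sample}. Given all $x_k$ with $k\neq3$, the statistic
$\hS(3,4|S)=\langle x_3,\Pi x_4\rangle/n$ is Gaussian with standard deviation
$\sigma=\sqrt Z/(nt)$, where $Z=t\|\Pi x_4\|^2\sim\chi^2_m$. It thus falls in
$[-\xi,\xi]$ with conditional probability at most $\xi/\sigma$. For large $p$ we
have $m\ge3n/4$, so \eqref{eq:chi} gives $\Pbb[Z<n/4]\le2e^{-n/32}$. Hence
\[
\Pbb\bigl[\,|\hS(3,4|S)|\le\xi\,\bigr]\le2\xi t\sqrt n+2e^{-n/32}
=O\bigl(t\sqrt{\log p}\bigr).
\]
A union bound over at most $p^\eta$ sets shows that $\CCT$ reports the false edge
$(3,4)$ with probability $1-O(\sqrt{\log p}/p)$. \qed

\end{document}
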